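\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\Usms}{\mathfrak{U}^*_{\mathsf{sm}}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tmu}{\tilde{\mu}}
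\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\df}{\coloneqq}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title[A short proof of the formula for the optimal exit rate]
{A short proof of the variational formula for the\\
optimal exit rate of a controlled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a uniformly elliptic diffusion with Lipschitz coefficients and
controlled drift in a bounded $C^{2,1}$ domain.
Arapostathis and Borkar expressed its optimal exit rate through the invariant
law of the $Q$-process, and as the value of a linear program whose minimizers
they identified.
We give a short proof of these results under the same hypotheses.
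It rests on Hopf's lemma and on test functions written explicitly in terms of
the principal eigenfunction.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Donsker and Varadhan \cite{DV} showed that the principal eigenvalue of an
elliptic operator obeys a minimax principle, and Holland \cite{Holland} related
it to ergodic control.
Minimax principles for Bellman operators were later obtained in
\cite{Armstrong,ABis}.
With Dirichlet boundary conditions, the principal eigenvalue of a Bellman
operator is the least exponential rate at which a controlled diffusion can
leave a bounded domain \cite{BB}.

The same eigenvalue problem governs the diffusion conditioned to stay in the
domain forever, which is called the \emph{$Q$-process} \cite{Pinsky,GQZ,CV}.
Arapostathis and Borkar \cite{AB} joined these two subjects.
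For a uniformly elliptic diffusion with Lipschitz coefficients and controlled
drift in a bounded $C^{2,1}$ domain, they proved that the optimal exit rate is
the least stationary energy of the drift which the conditioning adds
\cite[Theorem~4.2]{AB}.
They also showed that it is the value of a minimax problem and of a linear
program, and that every minimizer of the latter comes from an optimally
controlled $Q$-process \cite[Theorem~4.1]{AB}.
Their proof builds a Lyapunov function and test functions from auxiliary
eigenvalue problems on larger domains, so it depends on the behavior of
eigenpairs under changes of the potential and of the domain.
It also invokes the Foster--Lyapunov theory of geometric ergodicity, limit
theorems for unbounded functionals, the nonlinear minimax formula of
\cite{ABis}, and Echeverr\'ia's theorem.
A later treatment \cite{BDNW}, which uses the adjoint eigenfunction, gives the
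energy formula for a single diffusion with $C^{1,\alpha}$ drift.
It does not cover the measurable drifts produced by feedback controls.

We prove both theorems of \cite{AB} without any of these tools, starting as
\cite{AB} does from the existence of the principal eigenfunctions.
Let $\Psi$ be such an eigenfunction.
The argument has three main steps.
\begin{enumerate}
\item By Hopf's lemma, the mean exit time is at most a multiple of $\Psi$.
This makes the semigroup of the $Q$-process a strict contraction in total
variation, which yields both its invariant law and the quasi-stationary
distribution.
\item The test function $\log(\Psi+\epsilon)$ gives the energy formula, the
value of the linear program, and the optimal controls.
\item The test function $\log\bigl(\Psi+\epsilon(\kappa-\Psi^2)\bigr)$, for a
suitable $\kappa>0$, gives the minimax formula.
\end{enumerate}
A short duality argument then identifies the state marginal of a minimizer.
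The further results in \cite{AB} on Lyapunov inequalities are not needed, and
we do not revisit them.

Several of the ingredients have precedents.
The completion of the square in \eqref{E-square} is the one used in \cite{AB}.
Armstrong \cite[Section~3]{Armstrong} combines the shift of a test function by
$\epsilon$ with Fatou's lemma, and obtains densities of minimizing measures by
duality; his minimax formula rests on Sion's theorem.
Uniform convergence to quasi-stationarity is well known.
In \cite{CCV}, a bound on the survival probability by the distance to the
boundary, obtained there from gradient estimates, is used to verify the
criterion of \cite{CV}.
A general link between Hopf's lemma and uniform ergodicity of the Doob
transform appears in \cite{KK}.
The contraction argument is that of Markov and Dobrushin \cite{Dobrushin}, and
checking its hypothesis by a change of measure is a familiar device
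\cite{Ver}.
Our contribution is the short route through these ideas.

Section~\ref{S2} describes the model and lists the classical facts that we use.
Section~\ref{S3} treats the $Q$-process under a fixed policy.
The two main theorems are stated and proved in Section~\ref{S4}.

\subsection{Notation}
Throughout, $D\subset\Rd$ is a bounded connected open set with $C^{2,1}$
boundary, and $\tau$ is the first exit time from $D$.
We fix $p\in(d,\infty)$ and put $\Sob\df W^{2,p}(D)\cap W^{1,p}_0(D)$.
This space embeds continuously in $C^1(\overline D)$, and its elements vanish
on $\partial D$.
We write $\abs{A}$ for the Lebesgue measure of $A$, $\cP(S)$ for the Borel
probability measures on $S$, and
$\norm{\mu-\mu'}_{\TV}\df\sup_A\abs{\mu(A)-\mu'(A)}$.
The letters $c$ and $C$ denote positive constants which may change at each
occurrence, and which never depend on $x$, $t$, $\epsilon$, or the set $A$.

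%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The exit rate problem}\label{S2}

Up to time $\tau$, the state evolves according to
\begin{equation}\label{E-sde}
\D X_t \,=\, m(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t\,,\qquad X_0=x\in D\,,
\end{equation}
where $W$ is a standard Brownian motion in $\Rd$.
The hypotheses are those of \cite{AB}, less a growth condition on $m$ which
plays no role before time $\tau$.
\begin{enumerate}
\item The matrix $\sigma\colon\Rd\to\mathbb{R}^{d\times d}$ is Lipschitz, and
$a\df\sigma\sigma\transp$ is uniformly positive definite.
\item Controls are relaxed: $\Act=\cP(\Act_0)$ for a compact metric space
$\Act_0$, and $m(x,u)=\int m_0(x,y)\,u(\D y)$, where $m_0$ is continuous, and
Lipschitz in $x$ uniformly in $y$.
\item The control $U$ is \emph{admissible}, that is, a measurable
non-anticipative $\Act$-valued process.
\end{enumerate}
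The \emph{optimal exit rate} is
\begin{equation*}
\beta^*\,\df\,\inf_{U}\,\Bigl(-\limsup_{t\to\infty}\,
\frac1t\log\Prob^U_x(\tau>t)\Bigr)\,.
\end{equation*}
Let $\Usm$ be the set of measurable maps $v\colon D\to\Act$, called
\emph{stationary policies}.
We write $\Prob^v_x$ and $\Exp^v_x$ for the law and expectation of the Markov
process obtained with $U_t=v(X_t)$, and set $m_v(x)\df m(x,v(x))$.
Define
\begin{equation*}
\Lg_0f\df\tfrac12\trace(a\nabla^2f)\,,\quad
\Lg f(x,u)\df\Lg_0f(x)+\langle m(x,u),\nabla f(x)\rangle\,,\quad
\Lg_vf\df\Lg_0f+\langle m_v,\nabla f\rangle\,.
\end{equation*}

We use Girsanov's theorem, It\^o's formula for $W^{2,p}$ functions
\cite[Section~2.10]{Krylov}, and the following four facts.
The first one defines the objects which appear in the theorems, and the others
are textbook linear theory.

\begin{enumerate}
\item[(F1)] \emph{Eigenpairs} \cite{BNV,QS,BB}.
For each $v\in\Usm$ there is a unique pair
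$(\lambda_v,\Psi_v)\in(0,\infty)\times\Sob$ with $\Psi_v>0$ in $D$,
$\max\Psi_v=1$, and $\Lg_v\Psi_v=-\lambda_v\Psi_v$ a.e.
There are also $\lambda^*>0$ and $\Psi^*\in\Sob\cap C^2(\overline D)$ with
$\Psi^*>0$ in $D$, $\max\Psi^*=1$, and
\begin{equation}\label{E-HJB}
\max_{u\in\Act}\,\Lg\Psi^*(x,u)\,=\,-\lambda^*\Psi^*(x)\,,\qquad x\in D\,.
\end{equation}

\item[(F2)] \emph{The Dirichlet problem} \cite[Theorems~9.15 and~6.14]{GT}.
The operators $\Lg_0$ and $\Lg_v$ are isomorphisms of $\Sob$ onto $L^p(D)$, and
$\Lg_0^{-1}$ maps $C^\infty_{\mathrm c}(D)$ into $C^2(\overline D)$.

\item[(F3)] \emph{Hopf's lemma} \cite[Lemma~3.4, with Theorem~9.1 as the
maximum principle]{GT}.
If $g\in\Sob$ is positive in $D$ and $\Lg_vg\le0$ a.e., then $\nabla g\ne0$ at
every point of $\partial D$.

\item[(F4)] \emph{The heat kernel} \cite[Chapter~3, Section~7]{Friedman}.
The driftless diffusion generated by $\Lg_0$ and killed at $\tau$ has, at
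time $1$, a transition density which is continuous and positive on $D\times D$.
(This is the Green function of $\partial_t-\Lg_0$.)
\end{enumerate}

Let $\Usms$ be the set of $v\in\Usm$ such that $v(x)$ attains the maximum in
\eqref{E-HJB} for every $x\in D$.
It is nonempty by measurable selection.
By uniqueness in (F1),
\begin{equation}\label{E-opt}
(\lambda_v,\Psi_v)\,=\,(\lambda^*,\Psi^*)\qquad\text{for all }v\in\Usms\,.
\end{equation}
Nothing is lost by requiring `every $x$', since changing a policy on a Lebesgue
null set does not change the law of the process.
It is known that $\beta^*=\lambda^*$ \cite{BB,AB}; we recover this in
Remark~\ref{R-rate}.

We record two consequences of these facts.
By (F2) and It\^o's formula, for bounded Borel $\phi$ the function
\begin{equation}\label{E-Green}
G_v\phi(x)\,\df\,\Exp^v_x\int_0^\tau\phi(X_t)\,\D t
\quad\text{lies in $\Sob$ and satisfies}\quad \Lg_vG_v\phi=-\phi\,.
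\end{equation}
By (F3) and the compactness of $\overline D$, there is $\kappa=\kappa(v)>0$
such that
\begin{equation}\label{E-Hopf}
\Psi_v\,\ge\,\kappa\dist(\cdot\,,\partial D)\qquad\text{and}\qquad
\abs{\sigma\transp\nabla\Psi_v}^2+\lambda_v\Psi_v^2\,\ge\,\kappa\lambda_v
\qquad\text{in }D\,.
\end{equation}
In particular, $g/\Psi_v$ is bounded for every $g\in\Sob$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The \texorpdfstring{$Q$}{Q}-process}\label{S3}

Put $\psi_v\df\log\Psi_v$, $\psi^*\df\log\Psi^*$, and
\begin{equation*}
L(x,w)\,\df\,\tfrac12\abs{\sigma\transp(x)w}^2\,.
\end{equation*}
In this section $v\in\Usm$ is fixed, and we often write $\lambda,\Psi,\psi$ for
$\lambda_v,\Psi_v,\psi_v$.
The \emph{$Q$-process} is the diffusion $\tX$ in $D$ with generator
\begin{equation*}
\tL_vf\,\df\,\Lg_vf+\langle a\nabla\psi,\nabla f\rangle\,.
\end{equation*}
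Its drift is locally bounded in $D$, so it is well defined up to the limit of
the exit times $\tau_n$ from the sets $\{\Psi>1/n\}$.

Let $P_tg(x)\df\Exp^v_x[g(X_t)\Ind_{\{t<\tau\}}]$.
By It\^o's formula, $M_t\df\E^{\lambda t}\Psi(X_{t\wedge\tau})/\Psi(x)$ is a
$\Prob_x^v$-martingale.
It satisfies $\D M_t=M_t\langle(\sigma\transp\nabla\psi)(X_t),\D W_t\rangle$
before $\tau$, and vanishes afterwards.
For Borel $g\ge0$, Girsanov's theorem therefore gives
\begin{equation*}
\Exp_x\bigl[g(\tX_t)\Ind_{\{t<\tau_n\}}\bigr]
\,=\,\Exp^v_x\bigl[M_t\,g(X_t)\Ind_{\{t<\tau_n\}}\bigr]\,.
\end{equation*}
Let $n\to\infty$.
For $g=1$ the right side tends to $\Exp^v_xM_t=1$, so the $Q$-process never
leaves $D$.
For general $g$ we find that its semigroup is the Doob transform
\begin{equation}\label{E-Doob}
\tP_tg\,=\,\E^{\lambda t}\,\Psi^{-1}P_t(\Psi g)\,.
\end{equation}

\subsection{Ergodicity and the energy formula}

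\begin{theorem}\label{T-erg}
For each $v\in\Usm$ there is $\delta>0$ such that
\begin{equation}\label{E-contr}
\norm{\mu\tP_t-\mu'\tP_t}_{\TV}\,\le\,(1-\delta)\norm{\mu-\mu'}_{\TV}
\qquad\text{for all }t\ge2\text{ and }\mu,\mu'\in\cP(D)\,.
\end{equation}
The $Q$-process has a unique invariant probability measure $\tmu_v$, to which
$\tP_t(x,\cdot)$ converges in total variation as $t\to\infty$, and
\begin{equation}\label{E-energy}
\lambda_v\,=\,\int_DL\bigl(x,\nabla\psi_v(x)\bigr)\,\tmu_v(\D x)\,.
\end{equation}
\end{theorem}

\begin{proof}
We have $\Prob^v_x(\tau>1)\le\Exp^v_x\tau=G_v1(x)$, and $G_v1\in\Sob$.
Hence, by \eqref{E-Doob} and \eqref{E-Hopf},
\begin{equation}\label{E-key}
\tP_1(1/\Psi)\,\le\,\E^{\lambda}\,\frac{G_v1}{\Psi}\,\le\,C_0
\qquad\text{in }D
\end{equation}
for some $C_0\ge1$.
The set $K\df\{\Psi\ge1/(2C_0)\}$ is compact in $D$ and has $\abs{K}>0$.
By Markov's inequality, $\tP_1(x,K)\ge\frac12$ for \emph{every} $x\in D$.

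Let $P^0_1$ be the kernel in (F4).
On $[0,1\wedge\tau]$, the law of the driftless diffusion has a Girsanov density
with respect to $\Prob^v_x$ whose second moment is at most
$\exp(\sup_D\abs{\sigma^{-1}m_v}^2)$.
So for $x\in K$ and Borel $A\subset K$, using in turn (F4), the Cauchy--Schwarz
inequality, and \eqref{E-Doob},
\begin{equation*}
c\,\abs{A}\,\le\,P^0_1(x,A)\,\le\,C\,P_1(x,A)^{1/2}\,\le\,C\,\tP_1(x,A)^{1/2}\,.
\end{equation*}
By the Markov property, $\tP_t(x,A)\ge c\,\abs{A\cap K}^2$ for all $t\ge2$,
$x\in D$, and Borel $A\subset D$.
One of the sets $A$ and $D\setminus A$ contains at least half of $K$ in measure.
Thus $\abs{\tP_t(x,A)-\tP_t(y,A)}\le1-\delta$ for all $x,y\in D$, with
$\delta=c\,\abs{K}^2/4$.
Integrating in $x$ and $y$ against the positive and negative parts of
$\mu-\mu'$ gives \eqref{E-contr}.
By the contraction principle, $\tP_2$ has a unique invariant probability
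measure $\tmu_v$.
Each $\tmu_v\tP_t$ is also invariant for $\tP_2$, and so equals $\tmu_v$.
Convergence follows by iterating \eqref{E-contr}.

Now start $\tX$ from $\tmu_v$, and let $f\in W^{2,p}(D)$.
Since $f$ and $\nabla f$ are bounded, It\^o's formula shows that
$\int_0^1\tL_vf(\tX_t)\,\D t$ has mean zero.
By Fubini's theorem,
\begin{equation}\label{E-stat}
\int_D\tL_vf\,\D\tmu_v\,=\,0\qquad
\text{whenever the negative part of $\tL_vf$ is $\tmu_v$-integrable.}
\end{equation}
Take $f=\log(\Psi+\epsilon)$ with $\epsilon>0$, and put
$r_\epsilon\df\Psi/(\Psi+\epsilon)$.
Then $\nabla f=r_\epsilon\nabla\psi$ and
$\Lg_vf=-\lambda r_\epsilon-r_\epsilon^2L(\cdot\,,\nabla\psi)$, so
\begin{equation*}
\tL_vf\,=\,-\lambda r_\epsilon+r_\epsilon(2-r_\epsilon)L(\cdot\,,\nabla\psi)
\,\ge\,-\lambda\,.
\end{equation*}
As $\epsilon\searrow0$, both $r_\epsilon$ and $r_\epsilon(2-r_\epsilon)$
increase to $1$.
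Hence \eqref{E-stat} and monotone convergence give \eqref{E-energy}.
\end{proof}

\subsection{The quasi-stationary distribution}

\begin{theorem}\label{T-qsd}
For each $v\in\Usm$, the limit
$\alpha_v(A)\df\lim_{t\to\infty}\Prob^v_x(X_t\in A\mid t<\tau)$ exists for all
Borel $A\subset D$ and does not depend on $x\in D$.
It is a probability measure, and
\begin{equation}\label{E-qsd}
\tmu_v(\D x)\,=\,\frac{\Psi_v(x)\,\alpha_v(\D x)}{\int_D\Psi_v\,\D\alpha_v}\,.
\end{equation}
\end{theorem}

\begin{proof}
The function $g\df\tP_1(\Ind_A/\Psi)$ is bounded, by \eqref{E-key}.
Hence \eqref{E-Doob} and Theorem~\ref{T-erg} give
\begin{equation*}
\frac{\E^{\lambda t}P_t(x,A)}{\Psi(x)}\,=\,\tP_{t-1}g(x)
\,\xrightarrow[t\to\infty]{}\,\int_Dg\,\D\tmu_v
\,=\,\int_A\frac{\D\tmu_v}{\Psi}\,\le\,C_0\,.
\end{equation*}
Dividing by the same relation for $A=D$ shows that $\alpha_v$ is the
normalization of $\Psi^{-1}\tmu_v$.
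\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The variational formulas}\label{S4}

Let $\cZ\df D\times\Act\times\Rd$.
For $f\in C^2(\overline D)$ and $\pi\in\cP(\cZ)$, define
\begin{equation*}
\Ag f(x,u,w)\,\df\,\Lg f(x,u)+\langle a(x)w,\nabla f(x)\rangle\,,\qquad
F(f,\pi)\,\df\,\int_{\cZ}(\Ag f-L)\,\D\pi\,.
\end{equation*}
Writing $f=\log h$ and completing the square, we get
\begin{equation}\label{E-square}
\Ag f(x,u,w)-L(x,w)\,=\,\frac{\Lg h(x,u)}{h(x)}-L\bigl(x,w-\nabla f(x)\bigr)\,.
\end{equation}
This is bounded above, so $F$ is well defined with values in $[-\infty,\infty)$.
Let $\cM_\Ag$ be the set of $\pi\in\cP(\cZ)$ such that $\Ag f$ is
$\pi$-integrable and $\int\Ag f\,\D\pi=0$ for every $f\in C^2(\overline D)$.

A probability kernel $\eta(\D u\,|\,x)$ from $D$ to $\Act$ \emph{represents}
the policy $v(x)\df\int u\,\eta(\D u\,|\,x)\in\Act$.
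The two have the same drift, that is, $\int m(x,u)\,\eta(\D u\,|\,x)=m_v(x)$,
and \cite{AB} denotes both by $v$.
Every policy $v$ is represented by the kernel $\delta_{v(x)}$.
If $\eta$ represents $v$, we put
\begin{equation}\label{E-pi}
\pi_\eta(\D x,\D u,\D w)\,\df\,
\tmu_v(\D x)\,\eta(\D u\,|\,x)\,\delta_{\nabla\psi_v(x)}(\D w)\,.
\end{equation}
By \eqref{E-energy}, $\nabla\psi_v\in L^2(\tmu_v)$, so \eqref{E-stat} applies
to all $f\in C^2(\overline D)$.
Thus
\begin{equation}\label{E-feas}
\pi_\eta\in\cM_\Ag\qquad\text{and}\qquad\int_{\cZ}L\,\D\pi_\eta\,=\,\lambda_v\,.
\end{equation}

From now on $\lambda,\Psi,\psi$ stand for $\lambda^*,\Psi^*,\psi^*$.
By \eqref{E-opt}, the inequalities \eqref{E-Hopf} hold for this pair.
The following lemma is needed only to describe the minimizers in
Theorem~\ref{T-LP}\,(c).

\begin{lemma}\label{L-uniq}
Let $v\in\Usms$ and $\mu\in\cP(D)$.
If $\nabla\psi\in L^2(\mu)$ and $\int\tL_vf\,\D\mu=0$ for all
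$f\in C^2(\overline D)$, then $\mu=\tmu_v$.
\end{lemma}

\begin{proof}
Dividing the second inequality in \eqref{E-Hopf} by $\Psi^2$ shows that
$\Psi^{-2}\in L^1(\mu)$.
In particular, $\nu\df\Psi^{-1}\mu$ is a finite measure.
Let $g\in\Sob\cap C^2(\overline D)$ and $f_\epsilon\df g/(\Psi+\epsilon)$.
Since $\abs{g}\le C\Psi$, we have $\abs{\nabla f_\epsilon}\le C\Psi^{-1}$ and
$\abs{\nabla^2f_\epsilon}\le C\Psi^{-2}$, and therefore
$\abs{\tL_vf_\epsilon}\le C\Psi^{-2}$.
As $\epsilon\searrow0$, $\tL_vf_\epsilon$ tends at each point of $D$ to
$\tL_v(g/\Psi)=(\Lg_vg+\lambda g)/\Psi$.
By dominated convergence,
\begin{equation}\label{E-adj}
\int_D(\Lg_vg+\lambda g)\,\D\nu\,=\,0\,.
\end{equation}

By (F2) we may take $g=\Lg_0^{-1}\phi$ with $\phi\in C^\infty_{\mathrm c}(D)$.
This gives, with constants independent of $\phi$,
\begin{equation*}
\Bigl|\int_D\phi\,\D\nu\Bigr|
\,=\,\Bigl|\int_D\bigl(\langle m_v,\nabla g\rangle+\lambda g\bigr)\,\D\nu\Bigr|
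\,\le\,C\norm{g}_{C^1(\overline D)}\,\le\,C\norm{\phi}_{L^p(D)}\,.
\end{equation*}
So $\nu$ has a density in $L^{p/(p-1)}(D)$, and the left side of \eqref{E-adj}
is a continuous functional of $g\in\Sob$.
It vanishes on the dense subspace $\Lg_0^{-1}C^\infty_{\mathrm c}(D)$, and hence
on $\Sob$.
Choosing $g=G_v(\Psi\Ind_A)$, and using \eqref{E-Green} and \eqref{E-Doob},
we obtain
\begin{equation*}
\mu(A)\,=\,\int_0^\infty\lambda\E^{-\lambda t}\,(\mu\tP_t)(A)\,\D t
\qquad\text{for all Borel }A\subset D\,.
\end{equation*}
The invariant measure $\tmu_v$ satisfies the same identity.
Subtracting, and using \eqref{E-contr} for $t\ge2$, we get
$\norm{\mu-\tmu_v}_{\TV}\le(1-\delta\E^{-2\lambda})\norm{\mu-\tmu_v}_{\TV}$.
Thus $\mu=\tmu_v$.
\end{proof}

The next statement is \cite[Theorem~4.1]{AB}.
There the infima in (b) run over positive $f$, which makes no difference
because adding a constant to $f$ does not change $F$.

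\begin{theorem}\label{T-LP}
Under the hypotheses of Section~\ref{S2}, the following hold.
\begin{enumerate}
\item[\textup{(a)}]
$\displaystyle\lambda^*\,=\,\min_{\pi\in\cM_\Ag}\,
\frac12\int_{\cZ}\abs{\sigma\transp(x)w}^2\,\pi(\D x,\D u,\D w)$.
\item[\textup{(b)}]
$\displaystyle-\lambda^*\,=\,\inf_{f\in C^2(\overline D)}\;
\sup_{\pi\in\cP(\cZ)}F(f,\pi)
\,=\,\sup_{\pi\in\cP(\cZ)}\;\inf_{f\in C^2(\overline D)}F(f,\pi)$.
\item[\textup{(c)}]
The minimizers in \textup{(a)} are exactly the measures
$\tmu_v(\D x)\,\eta(\D u\,|\,x)\,\delta_{\nabla\psi^*(x)}(\D w)$, where
$v\in\Usms$ and $\eta$ represents $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Gamma(x,u)\df-\lambda-\Lg\Psi(x,u)/\Psi(x)$, which is nonnegative by
\eqref{E-HJB}.
Integrate \eqref{E-square}, with $h=\Psi+\epsilon$, against $\pi\in\cM_\Ag$.
With $r_\epsilon=\Psi/(\Psi+\epsilon)$, the result is
\begin{equation*}
\int_{\cZ}L\,\D\pi\,=\,\int_{\cZ}\bigl[r_\epsilon(\lambda+\Gamma)
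+L(x,w-r_\epsilon\nabla\psi)\bigr]\,\D\pi\,.
\end{equation*}
Letting $\epsilon\searrow0$, Fatou's lemma gives
\begin{equation}\label{E-gap}
\int_{\cZ}L\,\D\pi\,\ge\,\lambda
+\int_{\cZ}\bigl[\Gamma+L(x,w-\nabla\psi)\bigr]\,\D\pi\,\ge\,\lambda\,.
\end{equation}
By \eqref{E-opt} and \eqref{E-feas}, each measure listed in (c) lies in
$\cM_\Ag$ and attains this bound.

(b) A minimizer $\pi$ in (a) has $F(f,\pi)=-\lambda$ for all $f$.
Hence $-\lambda\le\sup\inf F\le\inf\sup F$.
For the reverse inequality, take $\kappa$ from \eqref{E-Hopf} and
$0<\epsilon<\frac14$, and let
\begin{equation*}
h\,\df\,\Psi+\epsilon(\kappa-\Psi^2)\,\ge\,\tfrac12\Psi+\epsilon\kappa\,.
\end{equation*}
By \eqref{E-HJB} and \eqref{E-Hopf}, on $D\times\Act$ we have
\begin{equation}\label{E-super}
\begin{aligned}
\Lg h&\,=\,(1-2\epsilon\Psi)\Lg\Psi-\epsilon\abs{\sigma\transp\nabla\Psi}^2
\,\le\,-\lambda\Psi(1-2\epsilon\Psi)-\epsilon\lambda(\kappa-\Psi^2)\\
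&\,=\,-\lambda h+2\epsilon\lambda\Psi^2\,\le\,-(1-4\epsilon)\lambda h\,.
\end{aligned}
\end{equation}
So $F(\log h,\pi)\le-(1-4\epsilon)\lambda$ for every $\pi\in\cP(\cZ)$, by
\eqref{E-square}.
Now let $\epsilon\searrow0$.

(c) Let $\pi$ be a minimizer.
By \eqref{E-gap}, $w=\nabla\psi(x)$ and $\Gamma(x,u)=0$ hold $\pi$-a.e.
Thus $\pi$ disintegrates as
$\mu(\D x)\,\eta(\D u\,|\,x)\,\delta_{\nabla\psi(x)}(\D w)$, and the policy $v$
represented by $\eta$ satisfies
$\Gamma(x,v(x))=\int\Gamma(x,u)\,\eta(\D u\,|\,x)=0$ outside a $\mu$-null set.
On that set, replace $\eta(\cdot\,|\,x)$ by $\delta_{v^*(x)}$ for some
$v^*\in\Usms$.
This leaves $\pi$ unchanged and makes $v\in\Usms$.
Since $\pi\in\cM_\Ag$ and $\int L\,\D\pi<\infty$, Lemma~\ref{L-uniq} applies,
and $\mu=\tmu_v$.
\end{proof}

\begin{remark}\label{R-rate}
The same function $h$ shows that $\beta^*=\lambda^*$.
By \eqref{E-super},
$\E^{(1-4\epsilon)\lambda(t\wedge\tau)}h(X_{t\wedge\tau})$ is a supermartingale
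under every admissible $U$, so
$\epsilon\kappa\,\Prob^U_x(\tau>t)\le h(x)\,\E^{-(1-4\epsilon)\lambda t}$.
In the other direction, for $v\in\Usms$ we have
$\Prob^v_x(\tau>t)\ge P_t\Psi(x)=\E^{-\lambda t}\Psi(x)$.
\end{remark}

We conclude with the main result of \cite{AB}, which is Theorem~4.2 there.

\begin{theorem}\label{T-main}
Under the hypotheses of Section~\ref{S2}, for every $v^*\in\Usms$ the optimal
exit rate satisfies
\begin{align*}
\lambda^*
&\,=\,\frac12\int_D\abs{\sigma\transp\nabla\psi^*}^2\,\D\tmu_{v^*}
\,=\,\inf_{v\in\Usm}\,\frac12\int_D\abs{\sigma\transp\nabla\psi_v}^2\,\D\tmu_v
\\[5pt]
&\,=\,\frac{\int_D\abs{\sigma\transp\nabla\Psi^*}^2\,(\Psi^*)^{-1}\,\D\alpha_{v^*}}
{2\int_D\Psi^*\,\D\alpha_{v^*}}
\,=\,\inf_{v\in\Usm}\,
\frac{\int_D\abs{\sigma\transp\nabla\Psi_v}^2\,\Psi_v^{-1}\,\D\alpha_v}
{2\int_D\Psi_v\,\D\alpha_v}\,.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{E-energy} and \eqref{E-qsd}, the expression under each infimum equals
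$\lambda_v$.
By \eqref{E-feas} and \eqref{E-gap}, $\lambda_v\ge\lambda^*$ for all $v\in\Usm$.
Finally, $(\lambda_{v^*},\Psi_{v^*})=(\lambda^*,\Psi^*)$ by \eqref{E-opt}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
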